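# Making the V-operators Complete by Predicate Invention

Claude

*Autonomous unpublished manuscript*

**Abstract.** The V-operators of inverse resolution can miss generalizations relative to a theory. We ask when this can be repaired, for all examples at once, by adding invented predicates to the theory. We prove that a repair of polynomial size exists for every Horn theory, and more generally for every q-Horn theory. In the propositional case this gives propagation complete encodings of polynomial size, which answers a question of Kučera and Savický for Horn formulas. We then classify all finite languages of sorted Boolean constraints. Every theory built from the language can be repaired if and only if the language is q-Horn or the alphabet has a function symbol of arity at least two. Propositional repairs have polynomial size for q-Horn languages, and require exponential size for all others.

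**Keywords:** relative generalization, inverse resolution, predicate invention, propagation completeness

## 1. Introduction

Inverse resolution (Muggleton & Buntine, 1988) combines two ideas. Examples are generalized by local steps, the V-operators, and the background theory is enriched with invented predicates. Idestam-Almquist (1997) showed that the V-operators do not find all relative generalizations in the sense of Plotkin (1971). He restored completeness by applying unrestricted resolution to each example. We ask whether the local steps can be kept, and the missing power supplied by invented predicates.

Read through complementation, a V-operator is a step of unit propagation. The propositional form of our question is therefore known in knowledge compilation, where the desired theories are called *propagation complete* (Bordeaux & Marques-Silva, 2012). Kučera and Savický (2020) proved that, without new atoms, making a Horn formula propagation complete can increase its size exponentially. For q-Horn formulas they used new atoms to obtain, in polynomial size, the weaker property that propagation detects every inconsistency. They left open whether Horn formulas have propagation complete encodings of polynomial size.

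The difficulty is that the new atoms are part of the new theory. Reasoning under an assumption can be simulated by propagation on a copy of the theory (Bessiere et al., 2009; Bailleux, 2010). This gives completeness for the old atoms, but the copied atoms call for further copies. Gwynne and Kullmann (2014) discuss this difference between relative and absolute completeness. Our invented atoms denote implications between old literals, and are chosen so that one round of copying also settles the invented atoms.

Section 2 contains the definitions. In Section 3 we repair Horn and q-Horn theories, and in Section 4 we show that the q-Horn languages mark the exact limit. Section 5 discusses the results. The proofs are in the appendix.

## 2. Saturations and V-closures

We fix a finite set $\Sigma$ of function symbols containing a constant, and use logic without equality. A *theory* is a finite set of finite nonempty clauses. Its *length* is its number of literal occurrences. The complement of a literal $L$ is written $\bar L$.

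Ground terms are built from $\Sigma$ and an arbitrary finite set $X$ of Skolem constants. A ground instance of a clause is read as a list with one entry for each literal of the clause, so no factoring is assumed.

**Definition.** Let $T$ be a theory and $S$ a set of ground literals. Then $U_T(S)$ is the least superset of $S$ satisfying the *propagation rule*: if the complements of all entries but one of a ground instance of a clause of $T$ belong to the set, then so does the remaining entry.

**Definition.** Let $E$ be a clause. Replace its variables by Skolem constants, and let $\bar E$ be the set of complements of the resulting literals.

a) The *V-closure* $V(T,E)$ is the clause obtained by complementing the literals of $U_T(\bar E)$ and restoring the variables.

b) The *saturation* $\mathrm{Sat}(T,E)$ is obtained in the same way from the set of all ground literals entailed by $T\cup\bar E$.

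The V-closure collects the literals produced by the most specific V-operators of Muggleton (1991). A variable that a step leaves undetermined may take any value, so we do not need the variable assumption of Idestam-Almquist (1997).

If $T\not\models E$, then a finite clause θ-subsumes $E$ relative to $T$ if and only if it θ-subsumes $\mathrm{Sat}(T,E)$ (Yamamoto, 1997; see also Idestam-Almquist, 1997). Hence a least general generalization (LGG) of the saturations of some examples is a relative least general generalization (RLGG) of them. It may be infinite, and its finite θ-subsumers are exactly their finite relative generalizations.

**Example.** Let $T$ consist of

$$s(x)\leftarrow q(x),r(x),\qquad t(x)\leftarrow q(x),r(x),\qquad q(x)\leftarrow p(x),\qquad r(x)\leftarrow p(x).$$

Let $E_1=(s(x)\leftarrow)$ and $E_2=(t(x)\leftarrow)$. Both saturations contain $p(x)$, and the RLGG is $(p(x)\leftarrow)$. No V-operator applies to either example, so the LGG of the V-closures is the empty clause. The V-operators are thus incomplete already for logic programs, and the Horn clause statement quoted as Theorem 1 by Idestam-Almquist (1997) needs a further hypothesis. □

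**Definition.** A theory $T$ is *V-complete* if, for every $X$ and every finite set $S$ of ground literals with $T\cup S$ satisfiable, $U_T(S)$ contains every ground literal entailed by $T\cup S$.

**Definition.** A theory $T'$ over $\Sigma$ is an *extension* of $T$ if the two theories entail the same clauses over the predicates of $T$. A *V-completion* of $T$ is a V-complete extension of $T$.

Suppose that $T'$ is a V-completion of $T$, that $E$ has no invented predicates, and that $T\not\models E$. Deleting the invented literals from $V(T',E)$ then gives $\mathrm{Sat}(T,E)$. The V-operators remain complete when later examples and hypotheses use the invented predicates.

In the proofs we work with the following stronger form of completeness.

**Definition.** A set $K$ of ground literals is *closed* under a set of ground clauses if it has no complementary pair and satisfies the propagation rule for those clauses. The set of clauses is *propagation complete* if every closed $K$ holds in one of its models, and the same is true of $K\cup\{L\}$ whenever $\bar L\notin K$.

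For finite propositional theories this is the usual notion. Our constructions all yield theories whose sets of ground instances are propagation complete.

## 3. Relative generalization using invented predicates

We first treat theories in which a Horn program decides which other clauses are in force.

**Definition.** A theory is *Horn-controlled* if its predicates are divided into *control* and *base* predicates so that:

a) every clause is either a Horn clause over control predicates, or has the form $L_1\vee\dots\vee L_k\leftarrow B_1,\dots,B_r$, where $k\ge1$, the $L_i$ are base literals and the $B_j$ are control atoms; and

b) for every $X$ and every Herbrand model $Y$ of the clauses of the first kind, the set $T_Y$ is propagation complete. Here $T_Y$ consists of the heads of those ground clauses of the second kind whose bodies hold in $Y$.

Every Horn theory is Horn-controlled, with no base predicates.

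A *forward literal* is a control atom or a base literal of either sign. For a control atom $H$ and a forward literal $M$ we invent an atom $[H\Rightarrow M]$, intended to mean $\neg H\vee M$. Its predicate is determined by the predicate of $H$ and the signed predicate of $M$. Its arguments are those of $H$ followed by those of $M$.

**Definition.** Let $T$ be Horn-controlled. The theory $T^+$ consists of $T$ and the clauses below. In (1)–(4), $G$ and $H$ range over control atoms, $M$ over forward literals and $L$ over base literals, each with its own fresh variables as arguments.

1. $H\vee[H\Rightarrow M]$, $\quad[H\Rightarrow M]\leftarrow M$, $\quad M\leftarrow H,[H\Rightarrow M]$.
2. $[H\Rightarrow H]$.
3. $[H\Rightarrow M]\leftarrow[H\Rightarrow G],[G\Rightarrow M]$.
4. $\leftarrow H,[H\Rightarrow L],[H\Rightarrow\bar L]$.
5. For each clause of $T$ with control body $B_1,\dots,B_r$, and each $H$ with fresh variables, let $\beta$ be the list $[H\Rightarrow B_1],\dots,[H\Rightarrow B_r]$.
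   - If the head is a control atom $G$, include $[H\Rightarrow G]\leftarrow\beta$.
   - If there is no head, include $\leftarrow H,\beta$.
   - If the head is $L_1\vee\dots\vee L_k$, include for each $i$ the clause with head $[H\Rightarrow L_i]$ whose body consists of $\beta$ and all $[H\Rightarrow\bar L_j]$ with $j\ne i$.

Denying an invented atom fixes two old literals. Asserting one adds an implication with a control atom as its premise, and (3) makes that implication available under every assumption. It is essential that $M$ is never a negated control atom, since denying $[H\Rightarrow\neg G]$ would require reasoning under two assumptions.

**Theorem 1 (V-completion: Horn-controlled theories).** *If $T$ is Horn-controlled, then $T^+$ is a V-completion of $T$.*

The next class is due, in propositional form, to Boros, Crama and Hammer (1990). It contains the Horn theories, their renamings, and all theories with at most two literals per clause.

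**Definition.** A theory is *q-Horn* if each predicate $p$ can be given a weight $w(p)\in\{0,\frac12,1\}$ so that every clause has total weight at most 1. A positive literal of $p$ weighs $w(p)$, and a negative one weighs $1-w(p)$.

**Theorem 2 (V-completion: q-Horn theories).** *Every q-Horn theory with $n$ predicates and length $\ell$ has a V-completion of length $O(n^2\ell+n^6)$, computable in polynomial time. The maximum arity grows by a factor of at most four. For a Horn theory the length is $O(n\ell+n^3)$, the arity at most doubles, and every invented predicate is explicitly defined.*

In particular, propositional theories receive propositional V-completions, and function-free theories receive function-free ones.

**Algorithm 1 (Computation of RLGGs: q-Horn theories).**
Input: *A q-Horn theory $T$ and clauses $E_1,\dots,E_m$ not entailed by $T$, over a function-free alphabet.*
Output: *An RLGG of $\{E_1,\dots,E_m\}$ with respect to $T$.*

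1. Construct the V-completion $T'$ of Theorem 2. It does not depend on the examples.
2. For each $i$, compute $V(T',E_i)$ and delete its invented literals.
3. Return the LGG of the resulting clauses.

**Example.** Take the theory of Section 2, and let $c$ be the Skolem constant for $x$. Propagation in $T^+$ leads from $[p(c)\Rightarrow p(c)]$ to $[p(c)\Rightarrow q(c)]$ and $[p(c)\Rightarrow r(c)]$, and then to $[p(c)\Rightarrow s(c)]$. Together with $\neg s(c)$ this gives $\neg p(c)$. The same happens for $t$, so the algorithm returns $(p(x)\leftarrow)$. □

Bessiere et al. (2009) characterized completeness on the old atoms by monotone circuits. For monotone constraints, Theorem 2 shows that completeness on all atoms costs only polynomially more.

**Corollary (Monotone constraints).** *The least length of a propagation complete encoding of a monotone Boolean function is polynomially related to its monotone circuit size.*

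## 4. The limits of predicate invention

We now classify theories by the Boolean constraints from which they are built.

**Definition.** A *language* $\Gamma$ is a finite set of nonempty Boolean relations, with a *sort* attached to every argument position. In a *$\Gamma$-theory* every predicate has a sort. The theory is a finite set of universally quantified constraints $R(A_1,\dots,A_k)$, where $R\in\Gamma$ and the $A_i$ are atoms of the required sorts. Each constraint is put in clausal form by using the prime implicates of $R$.

**Definition.** A language is *q-Horn* if its sorts can be given weights in $\{0,\frac12,1\}$ so that every prime implicate of each of its relations has weight at most 1.

This condition can be decided by trying all weightings.

**Theorem 3 (Existence of V-completions).** *Every $\Gamma$-theory over $\Sigma$ has a V-completion if and only if $\Gamma$ is q-Horn or $\Sigma$ contains a function symbol of arity at least two.*

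**Theorem 4 (Size of V-completions).** *If $\Gamma$ is q-Horn, then propositional $\Gamma$-theories have propositional V-completions of polynomial length. Otherwise there are $\varepsilon>0$ and propositional $\Gamma$-theories, of arbitrarily large length $\ell$, all of whose propositional V-completions have length at least $2^{\ell^\varepsilon}$.*

The lower bounds rest on linear equations modulo 2. Gwynne and Kullmann (2014) proved a superpolynomial bound for encodings of such equations, and Cavalar and Oliveira (2023) classified one-sorted Boolean languages by monotone circuit size. Their upper bounds do not provide propagation complete encodings of Horn formulas. Theorem 2 supplies this side of the classification.

## 5. Concluding remarks

For q-Horn theories, the incompleteness of the V-operators can be removed by one polynomial transformation of the background theory. No other finite language of sorted Boolean constraints permits this in the function-free case. A binary function symbol always permits a repair, but that repair encodes arbitrary propositional proofs in terms and offers no gain in efficiency.

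Our classification concerns languages, and it does not decide which individual theories have V-completions. We have not classified constraints on attributes with more than two values. We also do not know the best exponents in Theorem 2.

## Appendix

Lemma 1 is used throughout, and Lemma 2 reduces Theorem 2 to Theorem 1. Lemmas 3–5 are needed for Theorem 3. Lemmas 4 and 6 are used for Theorem 4.

**Lemma 1.** *a) If the ground instances of $T$ are propagation complete for every $X$, then $T$ is V-complete.*

*b) If $T$ is satisfiable and V-complete, $S$ is finite, and $T\cup S$ is unsatisfiable, then $U_T(S)$ contains a complementary pair.*

**Proof:** a) If $T\cup S$ is satisfiable, then $U_T(S)$ is closed. For $L\notin U_T(S)$, some model of $T$ satisfies $U_T(S)\cup\{\bar L\}$, so $L$ is not entailed.

b) Choose a maximal $S'\subseteq S$ consistent with $T$, and $L\in S\setminus S'$. Then $\bar L\in U_T(S')\subseteq U_T(S)$. □

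**Proof of Theorem 1:** Interpreting $[H\Rightarrow M]$ as $\neg H\vee M$ makes (1)–(5) true in every model of $T$. Since $T\subseteq T^+$, the theory $T^+$ is an extension. We show that its ground instances are propagation complete.

Let $K$ be closed under them. Call a set $Z$ of ground forward literals *good* if:

- (i) $Z$ contains the forward literals of $K$;
- (ii) $Z$ has no complementary pair, and contains no control atom $G$ with $\neg G\in K$;
- (iii) the set $Y$ of control atoms in $Z$ is a model of the clauses of $T$ of the first kind;
- (iv) the set of base literals in $Z$ is closed under $T_Y$;
- (v) if $G\in Z$ and $[G\Rightarrow M]\in K$, then $M\in Z$.

*Claim.* For every good $Z$, some model of $T^+$ satisfies $K\cup Z$. Any one forward literal $M\notin Z$ can moreover be made false.

Make exactly the control atoms in $Y$ true. By (iii), (iv) and the definition of Horn-controlled, some model of $T_Y$ satisfies the base literals of $Z$. If $M$ is a base literal, that model can be chosen to satisfy $\bar M$. This gives a model of $T\cup Z$ in which $M$ is false. Give the invented atoms their intended values, which yields a model of $T^+$.

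It remains to check $K$. Its old literals hold by (i) and (ii), and its positive invented literals hold by (v). If $\neg[G\Rightarrow N]\in K$, then $G,\bar N\in K$ by (1), so this literal holds as well. The claim follows.

We now exhibit good sets. The set $Z_0$ of forward literals in $K$ is good, because $K$ is closed under $T$ and (1). For a control atom $H$ with $\neg H\notin K$, put

$$Z_H=\{M : [H\Rightarrow M]\in K\}.$$

This set contains $H$ by (2), and it is also good. Condition (i) follows from the second clause of (1). A violation of (ii) would put $\neg H$ in $K$, by (4) or by the third clause of (1). Condition (iii) follows from the first two cases of (5), condition (iv) from its third case, and condition (v) from (3).

By the claim for $Z_0$, the set $K$ holds in a model. Let $N$ be a literal with $\bar N\notin K$. There are four cases.

a) $N=\bar M$ for a forward literal $M$. This covers all base literals and all negated control atoms. Since $M\notin Z_0$, the claim gives a model of $K\cup\{N\}$.

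b) $N$ is a control atom $H$. Apply the claim to $Z_H$.

c) $N=\neg[H\Rightarrow M]$. Then $[H\Rightarrow M]\notin K$, so $\neg H\notin K$ by (1), and $M\notin Z_H$. The claim gives a model of $K$ with $H$ true and $M$ false.

d) $N=[H\Rightarrow M]$. By (1), $H$ and $\bar M$ are not both in $K$. If $H\notin K$, case a) gives a model of $K$ with $H$ false. If $\bar M\notin K$, case a) or b) gives one with $M$ true.

The theorem follows from Lemma 1a. □

The next construction is essentially the encoding of Kučera and Savický (2020, Section 7), lifted to first-order clauses.

**Lemma 2.** *A q-Horn theory with $n$ predicates and length $\ell$ has, after a renaming of signs, a Horn-controlled extension with $O(n^2)$ predicates and length $O(\ell+n^3)$. Each clause has at most two base literals, and the maximum arity at most doubles.*

**Proof:** Exchange the signs of every predicate of weight 0. This affects neither entailment nor propagation, and can be undone afterwards. Let the predicates of weight 1 be control predicates, and those of weight $\frac12$ base predicates. Every clause is now a Horn clause over control predicates, or has the form $L\vee M\leftarrow B_1,\dots,B_r$ with base literals $L$ and $M$, possibly equal.

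Invent control atoms $\langle L,M\rangle$ for pairs of base literals. Replace each clause of the second form by $\langle\bar L,M\rangle\leftarrow B_1,\dots,B_r$, and add

$$\langle\bar M,\bar L\rangle\leftarrow\langle L,M\rangle,\qquad \langle L,N\rangle\leftarrow\langle L,M\rangle,\langle M,N\rangle,$$

$$\bar L\vee M\leftarrow\langle L,M\rangle,\qquad L\leftarrow\langle\bar L,L\rangle.$$

The result entails the original theory. It holds in every model of that theory when $\langle L,M\rangle$ is read as $\bar L\vee M$. Hence it is an extension, and the size bounds are immediate.

Let $Y$ be a model of its clauses of the first kind, let $K$ be closed under $T_Y$, and suppose $\bar L\notin K$. Put

$$J=\{L\}\cup\{M:\langle L,M\rangle\in Y\}.$$

By the first two added clauses, $K\cup J$ satisfies the propagation rule. If $M\in J$ and $\bar M\in K$, then $M=L$ or $\langle\bar M,\bar L\rangle\in Y$, and either way $\bar L\in K$. If $M,\bar M\in J$, then $\langle L,\bar L\rangle\in Y$, and the last added clause again gives $\bar L\in K$. Both are excluded, so $K\cup J$ is closed.

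By Zorn's lemma every closed set lies in a maximal one. By the preceding paragraph a maximal closed set decides every base atom, and is therefore a model of $T_Y$. Thus $T_Y$ is propagation complete. □

**Proof of Theorem 2:** Suppose that a Horn-controlled theory has $n'$ predicates, length $\ell'$ and at most two base literals per clause. Then (1)–(4) have total length $O(n'^3)$, and (5) has length $O(n'\ell')$. The maximum arity at most doubles, and (1) defines the new predicates explicitly. Apply Theorem 1 directly in the Horn case, and after Lemma 2 in the q-Horn case. □

A *polymorphism* of $\Gamma$ is a family of idempotent Boolean operations of equal arity, one for each sort, that preserves every relation of $\Gamma$ when applied coordinatewise. Polymorphisms are closed under composition.

We use the following consequence of Post (1941). If a clone of idempotent Boolean operations contains none of $\wedge$, $\vee$ and majority, then each of its operations is a sum modulo 2 of an odd number of its arguments. The method of combining polymorphisms below follows Bulatov (2011).

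**Lemma 3.** *If $\Gamma$ is not q-Horn, then on some sort every polymorphism is a sum modulo 2 of an odd number of its arguments.*

**Proof:** Suppose instead that on each sort some polymorphism is $\wedge$, $\vee$ or majority. We show that $\Gamma$ is q-Horn.

Choose a binary polymorphism $f$ that is commutative on as many sorts as possible. After replacing it by $f(f(x,y),x)$, it is the first projection on all other sorts. No binary polymorphism $f'$ is commutative on one of those other sorts, since $f'(f(x,y),f(y,x))$ would contradict the choice of $f$. Give a sort weight 1 if $f$ is $\wedge$ on it, weight 0 if $f$ is $\vee$, and weight $\frac12$ otherwise. On a sort of weight $\frac12$, all binary polymorphisms are projections and some polymorphism is majority.

Choose a ternary polymorphism $g$ that is majority on as many sorts of weight $\frac12$ as possible. Suppose it is not majority on such a sort $s$, and let $g'$ be majority on $s$. Put

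$$h(x,y,z)=g'(g(x,y,z),g(y,z,x),g(z,x,y)).$$

Then $h$ is majority wherever $g$ is. On $s$ it is invariant under cyclic shifts, and $h(x,x,y)$ is a projection, so it is either majority or $x+y+z$. In the second case $h(g'(x,y,z),h(x,y,z),h(x,y,z))$ is majority on $s$ and wherever $g$ is. Both cases contradict the choice of $g$.

Now let $C$ be a prime implicate of some $R\in\Gamma$. For each literal $L_i$ of $C$, some tuple $t_i\in R$ satisfies $L_i$ and no other literal of $C$. If $L_1$ has weight 1 and $L_2$ has positive weight, then $f(t_1,t_2)$ falsifies $C$. If $L_1,L_2,L_3$ have weight $\frac12$, then $g(t_1,t_2,t_3)$ falsifies $C$. Both tuples lie in $R$, so neither case occurs. Hence $C$ has weight at most 1. □

A *system* is a finite set of equations $u+v+w=b$ modulo 2. We use its unknowns as Skolem constants.

**Lemma 4.** *If $\Gamma$ is not q-Horn, there are a function-free $\Gamma$-theory $T$ and finite sets of literals $S_0(x,y,z)$ and $S_1(x,y,z)$, all with argument list $(x,y,z)$, such that the following holds. For a system $\mathcal E$, let $S_{\mathcal E}$ be the union of the sets $S_b(u,v,w)$ over its equations. Then $T\cup S_{\mathcal E}$ is satisfiable if and only if $\mathcal E$ is solvable.*

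**Proof:** We use the indicator construction (Jeavons, Cohen & Gyssens, 1997). Take one Boolean unknown for each sort and each vector in $\{0,1\}^8$. The statement that their values form an 8-ary polymorphism is a conjunction $\Phi\wedge\Lambda$. Here $\Phi$ consists of $\Gamma$-constraints, and $\Lambda$ consists of literals fixing the values at constant vectors.

Write the eight solutions of $x_1+x_2+x_3=x_4$ as the rows of a matrix. Its columns are distinct and nonconstant. In the sort given by Lemma 3 they name four unknowns, which we call $x_1,\dots,x_4$. By that lemma every solution of $\Phi\wedge\Lambda$ satisfies $x_1+x_2+x_3=x_4$. The eight projections show that every solution of this equation occurs.

Obtain $T$ from $\Phi$ by replacing $x_1,\dots,x_4$ with $p(x),p(y),p(z),q(x,y,z)$, and each other unknown with its own atom $a_j(x,y,z)$. Let $S_b$ consist of the translation of $\Lambda$ and the literal giving $q(x,y,z)$ the value $b$.

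In a model of $T\cup S_{\mathcal E}$, the predicate $p$ solves $\mathcal E$. Conversely, any interpretation of $p$ can be extended, separately for each triple, so that $\Phi\wedge\Lambda$ holds. If $p$ solves $\mathcal E$, the result satisfies $T\cup S_{\mathcal E}$. □

The next lemma adapts the use of a truth predicate in finite axiomatization (Craig & Vaught, 1958).

**Lemma 5.** *If $\Sigma$ contains a symbol $f$ of arity at least two, then every theory $T$ over $\Sigma$ has a V-completion.*

**Proof:** Let $e$ be a constant, and write $s\cdot t$ for $f(s,t,e,\dots,e)$. Choose distinct ground terms $\tau$ and $\tau_p$ over $\Sigma$, one for each predicate $p$ of $T$. Write $s\supset t$ for $\tau\cdot(s\cdot t)$. The *code* of an atom $p(t_1,\dots,t_r)$ is $\tau_p\cdot(t_1\cdot(\cdots(t_r\cdot e)))$.

Every ground term now has a unique reading as a propositional formula. We read $\supset$ as implication, $e$ as falsity, and every other term as a propositional variable. Distinct ground atoms have distinct variables as codes. Negations and clauses are coded with $\supset$ and $e$ in the usual way.

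Invent a unary predicate $\mathit{tr}$, and let $T'$ consist of the clausal forms of:

- $A\leftrightarrow\mathit{tr}(\text{code of }A)$, for the most general atom $A$ of each predicate of $T$;
- $\neg\mathit{tr}(e)$ and $\mathit{tr}(x\supset y)\leftrightarrow(\neg\mathit{tr}(x)\vee\mathit{tr}(y))$;
- $\mathit{tr}(t)$, where $t$ is the code of a clause of $T$ or one of the terms

$$x\supset(y\supset x),\qquad (x\supset(y\supset z))\supset((x\supset y)\supset(x\supset z)),\qquad ((x\supset e)\supset e)\supset x.$$

The Herbrand models of $T'$ correspond exactly to the valuations satisfying the codes of all ground instances of $T$. Hence $T'$ is an extension.

Give the atom $\mathit{tr}(t)$ the code $t$, and let $t_L$ denote the code of a ground literal $L$. By the first two items, each of $L$ and $\mathit{tr}(t_L)$ yields the other by propagation.

Suppose $T'\cup S\models L$. The three displayed schemes with modus ponens are complete for propositional logic (Church, 1956). So $t_L$ is derivable from the codes of $S$ and of the ground instances of $T$. Each use of modus ponens is a propagation step on $\mathit{tr}(y)\leftarrow\mathit{tr}(x),\mathit{tr}(x\supset y)$. Therefore $L\in U_{T'}(S)$. □

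**Proof of Theorem 3:** Sufficiency follows from Theorem 2 and Lemma 5.

For necessity, suppose that $\Gamma$ is not q-Horn and that all symbols of $\Sigma$ have arity at most one. Let $T$ be as in Lemma 4, and assume that $T'$ is a V-completion of it. Choose $k\ge3$ so that no clause of $T'$ has more than $k$ variables. A ground term contains only one constant, so a ground instance of such a clause contains at most $k$ Skolem constants.

Linear equations modulo 2 do not have bounded width (Feder & Vardi, 1998). Thus there are an unsolvable system $\mathcal E$ and a nonempty family $\mathcal H$ of assignments, each to at most $k$ unknowns, such that:

- each member satisfies all equations whose unknowns lie in its domain;
- $\mathcal H$ is closed under restriction;
- each member extends, within $\mathcal H$, to any larger domain of size at most $k$.

Take constants $o_0$ and $o_1$, and let $\mathcal E^*$ be the solvable system of all equations $o_i+o_j+o_l=i+j+l$. By Lemma 4, and since $T'$ is an extension, $T'\cup S_{\mathcal E^*}$ has a model $I$.

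For $h\in\mathcal H$, let $L^h$ be the result of replacing each unknown $u$ in $L$ by $o_{h(u)}$. Let $K$ be the set of ground literals $L$, with at most $k$ unknowns, such that $I\models L^h$ for every $h\in\mathcal H$ defined on those unknowns. Such an $h$ always exists, so $K$ has no complementary pair. Also $S_{\mathcal E}\subseteq K$, since for $L\in S_{\mathcal E}$ each $L^h$ belongs to $S_{\mathcal E^*}$.

Consider a ground instance $D$ of a clause of $T'$ in which all entries except $L$ have their complements in $K$. Let $h\in\mathcal H$ be defined on the unknowns of $L$. Restrict it to them, and then extend it to the unknowns of $D$. The model $I$ satisfies $D^h$ and falsifies all its other entries, so $I\models L^h$. Hence $L\in K$.

It follows that $U_{T'}(S_{\mathcal E})\subseteq K$ has no complementary pair. But $T'$ is satisfiable and $T'\cup S_{\mathcal E}$ is not, which contradicts Lemma 1b. □

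**Lemma 6** (after Bessiere et al., 2009). *Let $T'$ be a satisfiable, V-complete propositional theory of length $s$. A monotone circuit of size $s^{O(1)}$, whose inputs indicate the literals in $S$, decides whether $T'\cup S$ is unsatisfiable.*

**Proof:** One round of propagation is a monotone circuit of size $O(s^2)$. There are at most $2s$ literals, so $2s$ rounds compute $U_{T'}(S)$. By Lemma 1b it remains to test for a complementary pair, which is also monotone. □

**Proof of Theorem 4:** The upper bound is Theorem 2.

If $\Gamma$ is not q-Horn, instantiate the theory of Lemma 4 over $n$ constants. This gives a satisfiable propositional $\Gamma$-theory of length $O(n^3)$. The set $S_{\mathcal E}$ depends monotonically on $\mathcal E$. By Lemma 6, a V-completion of length $s$ therefore gives a monotone circuit of size $(s+n)^{O(1)}$ recognizing the unsolvable systems in $n$ unknowns. Göös, Kamath, Robere and Sokolov (2019) proved that such circuits have size $2^{n^{\Omega(1)}}$. □

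**Proof of the Corollary:** Let a nonconstant monotone function $F$ have a monotone circuit with $s$ nodes and fan-in two. Assert the output, and require that a true AND gate have both inputs true and that a true OR gate have a true input. This encodes $F$, and is Horn after all signs are exchanged. Theorem 2 gives a propagation complete encoding of length $O(s^3)$.

Conversely, $F(a)=0$ exactly when an encoding of $F$ is inconsistent with $\{\neg x_i:a_i=0\}$. Apply Lemma 6 and dualize the circuit. □
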